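# Recoverable Robust Knapsacks with Γ-Scenarios: A Short Proof of the Compact Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract** In the recoverable robust knapsack problem with Γ-scenarios, at most Γ item weights exceed their nominal values, and at most $k$ items may be discarded afterwards. Büsing, Koster, and Kutschka showed that the feasible 0-1 points are described by an integer linear program of quadratic size. We give a short direct proof for the same program. Each direction sorts one list of numbers and checks one chain of inequalities. Linear programming duality, total unimodularity, and the parametric analysis of a worst-case subproblem are not needed. The proof holds for arbitrary nonnegative weights, deviations, and capacity, and all integers $\Gamma,k\ge 0$.

## 1 Introduction

When users of a wireless network are assigned to an antenna, their bandwidth demands are not yet known. A planner may assume that at most Γ of them exceed their usual demand at once, and may accept that up to $k$ users are passed to another antenna in case of overload. Choosing the most profitable set of users under these rules is the *recoverable robust knapsack problem* (rrKP).

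Feasibility in the rrKP requires a recovery for each of exponentially many scenarios. Nevertheless, Büsing, Koster, and Kutschka [6] found an exact integer linear program (ILP) with $\mathcal O(n^2)$ variables and constraints for $n$ items. This note proves their result from the definitions. Given a solution of the ILP and a scenario, we write down a recovery. Given a feasible item set, we write down a solution of the ILP.

Section 2 reviews the earlier proofs and defines the problem. Section 3 contains the whole proof. Section 4 records two by-products, and Section 5 concludes.

## 2 Recoverable Robust Knapsack Problem

Γ-scenarios are due to Bertsimas and Sim [2, 3], who linearized the case without recovery by duality. The derivation in [6] for the case with recovery has three stages. First, the recovery problem is relaxed by total unimodularity and dualized. Second, the resulting worst-case problem is analyzed as a function of a dual variable $u$, which is shown to need only $\mathcal O(n)$ values. This is Lemma 1 of [6], whose proof is deferred to Büsing's thesis [4]. Third, total unimodularity and duality are applied again for each of these values. Büsing, Goderbauer, Koster, and Kutschka [5] later studied several formulations and algorithms.

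The closest recent work is by Beck, Büsing, and Ljubić [1], who prove the corresponding formulation for uncertain costs in general 0-1 problems. They use two technical lemmas, a two-case argument that moves an optimal $u$ to a breakpoint (their Proposition 2), and a further proof for the formulation itself (their Theorem 2). Our comparison is with [1] and [6]; the full texts of [4] and [5] were not consulted.

The ingredients used below are known. Weights capped at $u$ occur in the coefficients of [6] and are explicit in [1]. Their link with discarding the heaviest items is a form of the standard threshold formula for the sum of the $k$ largest numbers, see Ogryczak and Tamir [9]. Our values of the auxiliary variables are the usual optimal dual solution in the model of [2, 3]. Chassein et al. [7, Proposition 1] likewise read dual solutions off sorted lists for a selection problem. Our contribution is to combine these ingredients into a direct verification that bypasses the worst-case problem. None of the cited results is used in the proofs.

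**Definition 1 (rrKP [6]).** Let $N$ be a set of $n$ items. Item $i$ has profit $p_i$, nominal weight $\underline w_i\ge0$, deviation $\hat w_i\ge0$, and peak weight $\overline w_i=\underline w_i+\hat w_i$. Let $c\ge 0$, and let $\Gamma,k\ge0$ be integers. A *scenario* is a vector $w$ with $\underline w_i\le w_i\le\overline w_i$ for all $i$, and with $w_i>\underline w_i$ for at most Γ items. A set $X\subseteq N$ is *feasible* if for every scenario $w$ there is a set $Y\subseteq X$ with $|Y|\le k$ and
$$w(X\setminus Y):=\sum_{i\in X\setminus Y}w_i\le c .$$
The rrKP asks for a feasible set of maximum profit.

In [6], the data and the scenarios are integral. This case is covered too, since the only scenarios we construct consist of nominal and peak weights.

## 3 A Compact ILP Formulation

Fix $X\subseteq N$ with incidence vector $x$. For $D\subseteq N$, let $w^D$ assign peak weights to the items in $D$ and nominal weights to all others. The vectors $w^D$ with $|D|\le\Gamma$ are scenarios, and every scenario lies componentwise below one of them. Hence only these scenarios matter for feasibility.

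If weights are capped at a *threshold* $u\ge0$, raising item $i$ to its peak adds $\delta_i^u:=\min\{\overline w_i,u\}-\min\{\underline w_i,u\}\ge 0$. The capped weight of $X$ under $w^D$ is therefore
$$
T(D,u):=\sum_{i\in X}\min\{w_i^D,u\}=\sum_{i\in N}\min\{\underline w_i,u\}\,x_i+\sum_{i\in D}\delta_i^u x_i. \tag{1}
$$

We need one term for cutting a sorted list. Given finitely many nonnegative numbers $(a_i)_{i\in I}$ and an integer $m\ge0$, let $A$ index the $m$ largest, with ties broken arbitrarily, and let $t$ be the largest remaining number. If $|I|\le m$, take $A=I$ and $t=0$. We call $(A,t)$ an *$m$-split*. In both cases,
$$
|A|\le m,\qquad |A|\,t=mt,\qquad a_i\ge t\ \ (i\in A),\qquad a_i\le t\ \ (i\in I\setminus A). \tag{2}
$$

Let $U=\{0\}\cup\{\underline w_i:i\in N\}\cup\{\overline w_i:i\in N\}$. Formulation (6) of [6] reads
$$
\begin{aligned}
\max\ & \sum_{i\in N}p_ix_i && && \text{(3a)}\\
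\text{s.t. }\ & \sum_{i\in N}\min\{\underline w_i,u\}\,x_i+\Gamma\xi^u+\sum_{i\in N}\theta_i^u\le c+ku && \forall u\in U && \text{(3b)}\\
& \min\{\hat w_i,\,u-\underline w_i\}\,x_i\le\xi^u+\theta_i^u && \forall i\in N,\ u\in U && \text{(3c)}\\
& x_i\in\{0,1\},\quad \xi^u,\theta_i^u\ge0 && \forall i\in N,\ u\in U. && \text{(3d)}
\end{aligned}
$$
As $|U|\le 2n+1$, it has $\mathcal O(n^2)$ variables and constraints.

**Theorem 1 (Büsing, Koster, and Kutschka [6]).** *For every instance as in Definition 1, a set $X\subseteq N$ is feasible if and only if its incidence vector $x$ extends to a solution $(x,\xi,\theta)$ of (3b)–(3d).*

*Proof.* The coefficient of $x_i$ in (3c) equals $\delta_i^u$ if $u\ge\underline w_i$. Otherwise it is negative and $\delta_i^u=0$. Given (3d), we may thus read (3c) as $\delta_i^ux_i\le\xi^u+\theta_i^u$. Write $L^u$ for the left-hand side of (3b).

*If.* Let $(x,\xi,\theta)$ be a solution and let $|D|\le\Gamma$. Take a $k$-split $(Y,u)$ of $(w_i^D)_{i\in X}$. Then $u\in U$ and $|Y|\le k$. By (2), capping at $u$ turns the weights in $Y$ into $u$ and leaves those in $X\setminus Y$ unchanged. Together with (1), (3c) summed over $D$, and (3b), this gives
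$$
w^D(X\setminus Y)+ku\;=\;T(D,u)\;\le\;L^u\;\le\;c+ku. \tag{4}
$$
So discarding $Y$ is a recovery for $w^D$, and $X$ is feasible.

*Only if.* Let $X$ be feasible and let $u\in U$. Take a Γ-split $(D,\xi^u)$ of $(\delta_i^ux_i)_{i\in N}$. Put $\theta_i^u=\delta_i^ux_i-\xi^u$ for $i\in D$, and $\theta_i^u=0$ otherwise. By (2), constraints (3c) and (3d) hold and $\Gamma\xi^u+\sum_{i\in N}\theta_i^u=\sum_{i\in D}\delta_i^ux_i$. Hence $L^u=T(D,u)$ by (1). Feasibility gives a set $Y\subseteq X$ with $|Y|\le k$ and $w^D(X\setminus Y)\le c$. Bounding the capped weights by $u$ on $Y$ and by $w_i^D$ on $X\setminus Y$, we get
$$
L^u\;=\;T(D,u)\;\le\;w^D(X\setminus Y)+ku\;\le\;c+ku, \tag{5}
$$
which is (3b). ∎

For integral data, the constructed values of $\xi$ and $\theta$ are integral. Since $c\ge0$ is arbitrary, it may also be treated as a variable, which gives the version for uncertain costs in [1, Theorem 2].

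## 4 Two By-Products

The derivation in [6] passes through the *maximum weight set problem* and shows that it can be solved in polynomial time. We did not need this result, but it follows from the same inequalities. For fixed $X$, let
$$r(D)=\min\{w^D(X\setminus Y):Y\subseteq X,\ |Y|\le k\}.$$
Up to the additive constant $\underline w(X)$, the problem is to maximize $r(D)$ over all $D\subseteq X$ with $|D|\le\Gamma$.

**Corollary 1.** *For $u\in U$, let $D_u$ be the index set of a Γ-split of $(\delta_i^u)_{i\in X}$. If $u^*\in U$ maximizes $T(D_u,u)-ku$, then $D_{u^*}$ is a maximum weight set. It can be found with $\mathcal O(n^2\log n)$ arithmetic operations and comparisons.*

*Proof.* Let $D\subseteq X$ with $|D|\le\Gamma$, and let $(Y,u)$ be a $k$-split of $(w_i^D)_{i\in X}$. Then
$$
r(D)\le T(D,u)-ku\le T(D_u,u)-ku\le T(D_{u^*},u^*)-ku^*\le r(D_{u^*}).
$$
The first step uses the equality in (4), the second uses (1), and the third is the choice of $u^*$. The last step is the first inequality in (5), which holds for every $D$ and every $Y\subseteq X$ with $|Y|\le k$. The computation takes one sort for each $u\in U$. ∎

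*Example 1.* Take the instance from Example 1 of [6], with $X=N$, $\underline w=(3,3,10,10)$, $\hat w=(2,2,5,5)$, and $k=1$. The values of $T(D_u,u)-ku$ are:

| $u$ | 0 | 3 | 5 | 10 | 15 |
|---|---|---|---|---|---|
| $\Gamma=1$ | 0 | 9 | 13 | **18** | 16 |
| $\Gamma=2$ | 0 | 9 | 15 | 20 | **21** |

The maxima are attained by $D=\{1\}$ and $D=\{3,4\}$, respectively. Subtracting $\underline w(X)=26$ gives the values $-8$ and $-5$ reported in [6].

The proof of Theorem 1 needs $U$ only to supply a number that separates the $k$ heaviest items from the rest. Every second candidate is enough for this. The idea of skipping every second value is that of Lee and Kwon [8], who applied it to the deviations in robust problems without recovery. In [1] it is used for the counterpart of $\xi^u$. Here we apply it to $u$.

**Corollary 2.** *Let $k\le n$, and let $v_1\ge\dots\ge v_{2n}$ list all nominal and peak weights with multiplicity. Theorem 1 remains true if $U$ is replaced by*
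$$U'=\{0\}\cup\{v_j: j=k+1,k+3,\dots,\ j\le 2n\},$$
*which has at most $n+1-\lfloor k/2\rfloor$ elements.*

*Proof.* As $U'\subseteq U$, only the "if" direction needs attention. Sets with $|X|\le k$ are feasible, so let $|X|>k$. The weights $w_i^D$, $i\in X$, occupy distinct positions of the list. Let $Y$ consist of the items in the first $k$ of these positions, and let $q\ge k+1$ be the next such position. The largest $j\in\{k+1,k+3,\dots\}$ with $j\le q$ is $q-1$ or $q$. Thus $u=v_j\in U'$ satisfies $w_i^D\ge u$ on $Y$ and $w_i^D\le u$ on $X\setminus Y$, and (4) holds as before. ∎

## 5 Concluding Remarks

The quadratic formulation of [6] follows from the two chains (4) and (5). The saving comes from fixing the scenario before choosing the threshold. In [1] and [6], $u$ is a continuous variable of an optimization problem, and one has to show that some optimal value lies in $U$. Here $u$ is zero or the weight of the heaviest item that is kept, so it lies in $U$ by definition. The proof of Theorem 1 never has to show that a recovery, a scenario, or a dual solution is optimal.

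Like the result of [6], Theorem 1 and Corollary 2 concern 0-1 points. We have not examined how the smaller set $U'$ affects the linear relaxation or practical running times.
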